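\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\Eppt}{E_{\max}^{\mathrm{PPT}}}
\newcommand{\Eext}{E_{\max}^{\mathrm{ext}}}

\begin{document}

\title{\textbf{Zero max-Rains information allows up to one third\\
of a secret bit per input qubit}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The max-Rains information of a quantum channel bounds its two-way assisted
quantum capacity, and it vanishes exactly when the channel's Choi operator has
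positive partial transpose (PPT). We determine how far it constrains private
communication. Our main result is that a PPT channel with input or output
dimension $d$ generates at most $\frac13\log d$ secret bits per use, even with
two-way public communication and in the strong converse sense, and that the
constant $\frac13$ is optimal. For the latter, we construct PPT channels with
input dimension at most $d$, and a much larger output, whose unassisted private
capacity is $\frac13\log d-O(\log\log d)$. The constant changes once the
max-Rains information may be positive: among channels with input dimension at
most $d$, arbitrary output dimension, and max-Rains information at most a fixed
$r>0$, the largest private capacity is $\frac12\log d+O_r(1)$. The converses
rest on a new bound for the probability that a PPT state passes a privacy test.
We also show that, when public communication goes only from sender to receiver,
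a PPT symmetric extension removes the dependence on dimension. This gives an
efficiently computable strong converse bound that never exceeds the
max-relative entropy of entanglement.
\end{abstract}

\section{Introduction}

A quantum channel can be useless for transmitting qubits and still be useful
for establishing a secret key \cite{HHHO05,HHHO09}. For this reason, converse
bounds for the two tasks are built from different entanglement measures. For
qubits, Berta and Wilde \cite{BW18} proved that the max-Rains information
$R_{\max}(\cN)$ is a strong converse rate, even when local operations and
classical communication (LOCC) are allowed between the uses of the channel
$\cN$. This quantity is the value of a semi-definite program (SDP)
\cite{WFD19}. For secret key, the corresponding bound is the max-relative
entropy of entanglement $E_{\max}(\cN)$ \cite{CMH17}, which requires an
optimization over separable operators.

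In \cite[Section~6.2]{BW18}, Berta and Wilde asked whether $R_{\max}$ can bound
a private capacity as well. They identified the missing step as an estimate for
the probability that an operator in the Rains set passes a privacy test. They
also noted an obstacle: some channels with positive partial transpose (PPT),
for which $R_{\max}=0$, do generate key. A bound on key in terms of $R_{\max}$
therefore needs a correction term, and the question becomes how large that term
has to be.

In this paper, we answer this question in terms of the input dimension. Let
$P(\cN)$ be the unassisted private capacity, and let
$P^{\leftrightarrow\dagger}(\cN)\geq P(\cN)$ be the strong converse secret-key
capacity with two-way public communication. Define
\begin{equation}
P^{\ast}(d,r)=\sup\left\{P(\cN_{A\to B}):|A|\leq d,\ R_{\max}(\cN)\leq r\right\},
\end{equation}
where the output dimension is finite but unrestricted. We prove that, for all
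$d\geq2$ and $0<r\leq\log d$,
\begin{align}
\tfrac13\log d-\tfrac23\log\log d-4\ &\leq\ P^{\ast}(d,0)\ \leq\ \tfrac13\log d,
\label{eq:third}\\
\tfrac12\log d+\tfrac12\log(2^{r}-1)-2\ &\leq\ P^{\ast}(d,r)\ \leq\
\tfrac12\log d+\tfrac12 r. \label{eq:half}
\end{align}
The lower bounds use no public communication, and the upper bounds hold for
$P^{\leftrightarrow\dagger}$. Hence the same inequalities hold for each of the
four private capacities considered in \cite{BW18}.

Both sides of \eqref{eq:third} are new. The previous upper bound for PPT
channels was $\frac12\log d$ \cite{LLSS14,TGW14}, and the best earlier examples
that we know of give less than $0.08\log d$ \cite{HPHH08}. The same constant
appears for states: the distillable key of a PPT state is at most one third of
either of its local entropies, and this fraction is optimal.

In \eqref{eq:half}, the weak converse version of the upper bound follows from
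\cite{TGW14}, and our main contribution is the lower bound. The two sides differ
by at most $5/2$ bits whenever $r\geq1$. Together, \eqref{eq:third} and
\eqref{eq:half} show that an arbitrarily small constant amount of max-Rains
information can be worth about $\frac16\log d$ secret bits.

The channels that attain these bounds have outputs of dimension exponential in
a power of $d$. For each $\delta>0$, we also obtain PPT channels with private
capacity at least $(\frac13-\delta)\log d$ and output dimension
$d^{O(1/\delta)}$, for arbitrarily large $d$. When the input and output
dimensions are equal, we obtain $0.185\log d$, and we do not determine the
optimal constant in that case.

The paper proceeds as follows. Section~\ref{sec:background} fixes notation.
Section~\ref{sec:main} proves the privacy-test bounds, and
Section~\ref{sec:application} turns them into strong converses.
Section~\ref{sec:examples} constructs the matching channels.
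Section~\ref{sec:forward} gives an SDP bound without a dimension term for
forward public communication. We compare with earlier work in
Section~\ref{sec:discussion} and conclude in Section~\ref{sec:conclusion}.

\section{Background and notation}\label{sec:background}

All systems are finite-dimensional, logarithms are binary, and $\|\cdot\|_p$ is
the Schatten $p$-norm. Powers of a positive semi-definite operator, including
complex powers, are taken on its support. We often omit identity factors.

We write $T_B$ for the partial transpose on all of Bob's systems that are
present. It preserves $\|\cdot\|_2$. An operator $Z_{AB}$ is PPT if $Z\geq0$ and
$T_B(Z)\geq0$. Such an operator satisfies the reduction criterion \cite{HH99}:
\begin{equation}
Z_{AB}\leq I_A\otimes\Tr_A\{Z_{AB}\}. \label{eq:reduction}
\end{equation}

The Choi operator of a channel $\cN_{A\to B}$ is
$J^{\cN}_{AB}=\sum_{i,j}\ket{i}\bra{j}\otimes\cN(\ket{i}\bra{j})$, and we call
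the channel PPT if $J^{\cN}$ is PPT. We use the SDP form of the max-Rains
information \cite{WFD19,BW18}, together with a closely related SDP:
\begin{align}
R_{\max}(\cN)&=\log\min\left\{\|\Tr_B\{V+W\}\|_\infty:V,W\geq0,\
T_B(V-W)\geq J^{\cN}\right\}, \label{eq:rmax}\\
\Eppt(\cN)&=\log\min\left\{\|\Tr_B\{Y\}\|_\infty:Y\geq J^{\cN},\
Y\text{ is PPT}\right\}. \label{eq:eppt}
\end{align}
Requiring $Y$ to be separable in \eqref{eq:eppt} gives $E_{\max}(\cN)$
\cite[Lemma~7]{BW18}. Thus $0\leq R_{\max}\leq\Eppt\leq E_{\max}$. Both SDP
quantities vanish on PPT channels. Conversely, suppose that $R_{\max}(\cN)=0$.
An optimal pair then satisfies $\Tr_B\{V+W\}\leq I\leq\Tr_B\{V-W\}$. This forces
$W=0$ and, by comparing traces, $T_B(V)=J^{\cN}$, so $\cN$ is PPT.

A private state \cite{HHHO05,HHHO09} has key systems $K_A,K_B$ of dimension $K$
and shield systems $A',B'$ of arbitrary dimension. Alice holds $K_AA'$ and Bob
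holds $K_BB'$. The state and its privacy test have the form
\begin{equation}
\gamma=\frac1K\sum_{i,j=1}^K\ket{ii}\bra{jj}\otimes U_i\xi U_j^\dagger,
\qquad
\Pi=\frac1K\sum_{i,j=1}^K\ket{ii}\bra{jj}\otimes U_iU_j^\dagger,
\label{eq:test}
\end{equation}
where $\xi$ is a state and the $U_i$ are unitaries on $A'B'$. The operator $\Pi$
is a projector with $\Tr\{\Pi\gamma\}=1$. By monotonicity of the fidelity
$F(\omega,\gamma)=\|\sqrt\omega\sqrt\gamma\|_1^2$, every state $\omega$
satisfies $\Tr\{\Pi\omega\}\geq F(\omega,\gamma)$. Separable states pass the
test with probability at most $1/K$ \cite{HHHO09,WTB17}.

For achievability we use two coding theorems. For any ensemble of channel
inputs labeled by $X$,
\begin{equation}
P(\cN)\geq I(X;B)-I(X;E), \label{eq:private-info}
\end{equation}
where $E$ is the environment of an isometric extension of $\cN$
\cite{D05,CWY04}. The same expression is a lower bound on the distillable key
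$K_D(\rho_{AB})$ when $X$ is the outcome of a measurement by Alice and $E$
purifies $\rho_{AB}$ \cite{DW05}.

\section{Main technical result}\label{sec:main}

The next proposition supplies the privacy-test estimates on which our converses
rest. Its parameter $d$ is the rank of one party's marginal, and the dimensions
of the shields do not enter.

\begin{proposition}\label{prop:main}
Let $\Pi$ be a privacy test with key dimension $K$, and let
$0\leq\rho\leq\sigma$ be operators on $K_AA'K_BB'$. Suppose that the marginal of
$\rho$ on $K_AA'$, or its marginal on $K_BB'$, has rank at most $d$. Then
\begin{equation}
\Tr\{\Pi\rho\}\leq\frac1K\,\big(d\Tr\{\rho\}\big)^{1/2}\,\|T_B(\sigma)\|_1^{1/2}.
\label{eq:test-rains}
\end{equation}
If $\sigma$ is PPT, then also
\begin{equation}
\Tr\{\Pi\rho\}\leq\frac1K\,\big(d\Tr\{\rho\}\big)^{1/3}\,\big(\Tr\{\sigma\}\big)^{2/3}.
\label{eq:test-ppt}
\end{equation}
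In particular, a PPT state with a marginal of rank at most $d$ passes the test
with probability at most $d^{1/3}/K$.
\end{proposition}

We first bound the coherences between different values of the key.

\begin{lemma}\label{lem:blocks}
Let $\sigma\geq0$ act on $K_AA'K_BB'$, and set $X_{ij}=\bra{ii}\sigma\ket{jj}$,
an operator on $A'B'$. Let $m_1,\dots,m_K$ be states on $A'$. Then
\begin{equation}
\sum_{i,j}\big\|m_i^{1/2}X_{ij}\,m_j^{1/2}\big\|_1\leq\|T_B(\sigma)\|_1.
\label{eq:blocks-rains}
\end{equation}
If $\sigma$ is PPT, then
\begin{equation}
\sum_{i,j}\big\|m_i^{1/4}X_{ij}\,m_j^{1/4}\big\|_1\leq\Tr\{\sigma\}.
\label{eq:blocks-ppt}
\end{equation}
\end{lemma}

\begin{proof}
Both parts start from the identity
\begin{equation}
T_B(X_{ij})=\bra{ij}T_B(\sigma)\ket{ji}. \label{eq:pt-block}
\end{equation}

For a vector $u$ on $A'B'$, let $\hat u$ be its matrix of coefficients, with rows
indexed by $A'$. The Schmidt decomposition shows that
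$\|T_B(\ket{u}\bra{v})\|_1=\|\hat u\|_1\|\hat v\|_1$. By H\"older's inequality,
\begin{equation}
\big\|m_i^{1/2}\,T_B(\ket{u}\bra{v})\,m_j^{1/2}\big\|_1
=\|m_i^{1/2}\hat u\|_1\,\|m_j^{1/2}\hat v\|_1\leq\|u\|\,\|v\|.
\end{equation}
Applying this to a singular value decomposition of $T_B(X_{ij})$ gives
$\|m_i^{1/2}X_{ij}m_j^{1/2}\|_1\leq\|T_B(X_{ij})\|_1$. The operators in
\eqref{eq:pt-block} are the diagonal blocks of the product of $T_B(\sigma)$ with
the unitary that swaps $K_A$ and $K_B$. Their trace norms therefore sum to at
most $\|T_B(\sigma)\|_1$, which proves \eqref{eq:blocks-rains}.

Now let $\sigma$ be PPT, and define
\begin{equation}
Z_{ij}=\bra{ij}T_B(\sigma)\ket{ij},\qquad
\beta_{ij}=\Tr_{A'}\{Z_{ij}\},\qquad p_{ij}=\Tr\{Z_{ij}\}.
\end{equation}
Each $Z_{ij}$ is itself PPT, because its partial transpose is
$\bra{ij}\sigma\ket{ij}$. By \eqref{eq:reduction}, we have
$\beta_{ij}^{-1/2}Z_{ij}\beta_{ij}^{-1/2}\leq I$, and so
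\begin{equation}
\big\|\beta_{ij}^{-1/4}Z_{ij}^{1/2}\big\|_4^4
=\Tr\big\{Z_{ij}\,\beta_{ij}^{-1/2}Z_{ij}\beta_{ij}^{-1/2}\big\}\leq p_{ij}.
\label{eq:four-norm}
\end{equation}
Since $T_B(\sigma)\geq0$, the block in \eqref{eq:pt-block} equals
$Z_{ij}^{1/2}C_{ij}Z_{ji}^{1/2}$ for some $C_{ij}$ with
$\|C_{ij}\|_\infty\leq1$. Set
$Q_{ij}=\beta_{ij}^{-1/4}Z_{ij}^{1/2}C_{ij}Z_{ji}^{1/2}\beta_{ji}^{-1/4}$. Then
\begin{equation}
T_B(X_{ij})=\beta_{ij}^{1/4}\,Q_{ij}\,\beta_{ji}^{1/4},\qquad
\|Q_{ij}\|_2\leq(p_{ij}p_{ji})^{1/4},
\end{equation}
where the norm bound follows from \eqref{eq:four-norm} and H\"older's
inequality. Undoing the partial transpose, we find that
\begin{equation}
m_i^{1/4}X_{ij}\,m_j^{1/4}
=(m_i\otimes\beta_{ji}^{T})^{1/4}\;T_B(Q_{ij})\;(m_j\otimes\beta_{ij}^{T})^{1/4}.
\end{equation}
The outer factors have $4$-norms $p_{ji}^{1/4}$ and $p_{ij}^{1/4}$, and
$\|T_B(Q_{ij})\|_2=\|Q_{ij}\|_2$. H\"older's inequality with exponents $(4,2,4)$
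now gives
\begin{equation}
\big\|m_i^{1/4}X_{ij}\,m_j^{1/4}\big\|_1\leq\sqrt{p_{ij}p_{ji}}
\leq\tfrac12(p_{ij}+p_{ji}).
\end{equation}
Summing over $i$ and $j$ proves \eqref{eq:blocks-ppt}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
The statement is symmetric in the two parties, so we assume that Alice's
marginal has rank at most $d$. Let $S$ be the projector onto its support. Write
\begin{equation}
\bra{i}_{K_A}S\ket{i}_{K_A}=t_i\,m_i,
\end{equation}
where $t_i\geq0$ and $m_i$ is a state on $A'$, chosen arbitrarily if $t_i=0$.
Then $\sum_it_i=\Tr\{S\}\leq d$. Consider the operator-valued function
\begin{equation}
G(z)=\sum_iU_i^\dagger\,m_i^{z}\,\bra{ii}\,\rho^{1/2},
\end{equation}
which is entire and bounded on vertical strips. We have
$\rho^{1/2}=S\rho^{1/2}$, and the range of $\bra{i}_{K_A}S$ lies in the support
of $m_i$. Hence the factors $m_i^0$ can be dropped from $G(0)$, and
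\begin{equation}
\|G(0)\|_2^2=\sum_{i,j}\Tr\big\{U_jU_i^\dagger\bra{ii}\rho\ket{jj}\big\}
=K\Tr\{\Pi\rho\}. \label{eq:center}
\end{equation}

Suppose first that $\operatorname{Re}z=-1/2$. The operator
$m_i^z\bra{i}_{K_A}S$ has norm at most $\sqrt{t_i}$, because its product with
its adjoint is $t_i\,m_i^{z}m_im_i^{\bar z}=t_i\,m_i^0$. The triangle and
Cauchy--Schwarz inequalities give
\begin{equation}
\|G(z)\|_2^2\leq\Big(\sum_i\sqrt{t_i}\,\big\|\bra{i}_{K_B}\rho^{1/2}\big\|_2\Big)^2
\leq d\Tr\{\rho\}. \label{eq:left}
\end{equation}

Suppose next that $\operatorname{Re}z=s>0$. The quantity $\|G(z)\|_2^2$ has the
form $\Tr\{L\rho L^\dagger\}$, so it does not decrease when $\rho$ is replaced by
$\sigma$ with $L$ held fixed. The operators $U_i$ and $m_i^{z-s}$ have norm at
most one. It follows that
\begin{equation}
\|G(z)\|_2^2\leq\sum_{i,j}\Tr\big\{U_jU_i^\dagger\,m_i^zX_{ij}m_j^{\bar z}\big\}
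\leq\sum_{i,j}\big\|m_i^sX_{ij}m_j^s\big\|_1, \label{eq:right}
\end{equation}
with $X_{ij}$ as in Lemma~\ref{lem:blocks}.

We apply the Hadamard three-lines theorem for Hilbert-space-valued functions on
the strip $-1/2\leq\operatorname{Re}z\leq s$. By
\eqref{eq:center}--\eqref{eq:right},
\begin{equation}
K\Tr\{\Pi\rho\}\leq\big(d\Tr\{\rho\}\big)^{\frac{2s}{1+2s}}
\Big(\sum_{i,j}\big\|m_i^sX_{ij}m_j^s\big\|_1\Big)^{\frac{1}{1+2s}}.
\end{equation}
By Lemma~\ref{lem:blocks}, the choice $s=1/2$ gives \eqref{eq:test-rains}, and
the choice $s=1/4$ gives \eqref{eq:test-ppt}.
\end{proof}

\section{Application to secret-key agreement}\label{sec:application}

\subsection{Protocol for secret-key agreement}

We use the formulation of key agreement in terms of private states. It is
equivalent to the formulation with an eavesdropper who holds every channel
environment and a copy of every public message \cite{HHHO09,WTB17}. Alice and
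Bob start from a separable state and use $\cN_{A\to B}$ a total of $n$ times.
After each use, they apply an LOCC channel to all of their systems, which may
include quantum memories of any finite size. They have an $(n,K,\varepsilon)$
protocol if the final state $\omega$ has fidelity at least $1-\varepsilon$ with
a private state of key dimension $K$. The test for that private state then
satisfies
\begin{equation}
\Tr\{\Pi\omega\}\geq1-\varepsilon. \label{eq:pass}
\end{equation}
The strong converse capacity $P^{\leftrightarrow\dagger}(\cN)$ is the infimum of
the rates $\frac1n\log K$ above which $\varepsilon$ necessarily tends to one as
$n\to\infty$.

\subsection{Strong converse rates for secret-key agreement}

\begin{theorem}\label{thm:converse}
Let $\cN_{A\to B}$ be a channel, let $d=\min\{|A|,|B|\}$, and let
$\varepsilon\in[0,1)$. Every $(n,K,\varepsilon)$ protocol for secret-key
agreement over $\cN$ satisfies
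\begin{equation}
\log K\leq n\min\left\{\frac{\log d+2\Eppt(\cN)}{3},\
\frac{\log d+R_{\max}(\cN)}{2}\right\}+\log\frac{1}{1-\varepsilon}.
\label{eq:converse}
\end{equation}
\end{theorem}

\begin{proof}
The marginals of $\omega$ can have arbitrarily large rank, so we first split the
protocol into branches. Write the initial state as a sum of unnormalized pure
product states, and write each LOCC channel with product Kraus operators. Let
$x$ specify one term of the initial state and one Kraus operator of each LOCC
channel.

For fixed $x$, the operators of each party act only on that party's systems.
Alice's operators compose to a vector on $K_AA'A_1\cdots A_n$, where
$A_1,\dots,A_n$ are the channel inputs. This vector can be written as
$\sum_k E_x\ket{k}\otimes\ket{k}$ for an operator $E_x:A^{\otimes n}\to K_AA'$.
Bob's operators compose to an operator $F_x:B^{\otimes n}\to K_BB'$. Therefore,
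if we run the protocol with a completely positive map whose Choi operator is
$Y$, the output on branch $x$ is
\begin{equation}
\omega_x(Y)=(E_x\otimes F_x)\,Y^{\otimes n}\,(E_x\otimes F_x)^\dagger .
\label{eq:branch}
\end{equation}
Each use of that map multiplies the trace of a positive operator by at most
$\|\Tr_B\{Y\}\|_\infty$, and the LOCC channels preserve the trace. Hence
\begin{equation}
\sum_x\Tr\{\omega_x(Y)\}\leq\|\Tr_B\{Y\}\|_\infty^n. \label{eq:total}
\end{equation}

The actual output is $\omega=\sum_x\rho_x$, where $\rho_x=\omega_x(J^{\cN})$. The
two marginals of $\rho_x$ are supported on the ranges of $E_x$ and $F_x$, so one
of them has rank at most $d^n$. Also, $Y\geq J^{\cN}$ implies
$\omega_x(Y)\geq\rho_x$.

Let $Y$ be optimal in \eqref{eq:eppt}. By \eqref{eq:branch}, each $\omega_x(Y)$
is PPT. We apply \eqref{eq:test-ppt} to each branch, followed by H\"older's
inequality and \eqref{eq:total}:
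\begin{equation}
K\Tr\{\Pi\omega\}\leq d^{n/3}\sum_x\big(\Tr\{\rho_x\}\big)^{1/3}
\big(\Tr\{\omega_x(Y)\}\big)^{2/3}\leq d^{n/3}\,2^{2n\Eppt(\cN)/3}.
\end{equation}
Together with \eqref{eq:pass}, this gives the first bound.

Now let $V,W$ be optimal in \eqref{eq:rmax}, and set $Y=T_B(V-W)\geq J^{\cN}$.
Then
\begin{equation}
T_B(\omega_x(Y))=(E_x\otimes\bar F_x)(V-W)^{\otimes n}(E_x\otimes\bar F_x)^\dagger,
\end{equation}
where the bar denotes complex conjugation. By expanding the tensor power, we see
that the trace norm of this operator is at most the trace of the same expression
with $V+W$ in place of $V-W$. Conjugating all of Bob's operators leaves each step
of the protocol trace preserving, as one sees by partially transposing its
completeness relation. Thus \eqref{eq:total} applies to the conjugated protocol,
and $\sum_x\|T_B(\omega_x(Y))\|_1\leq2^{nR_{\max}(\cN)}$. By
\eqref{eq:test-rains} and the Cauchy--Schwarz inequality,
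$K\Tr\{\Pi\omega\}\leq d^{n/2}\,2^{nR_{\max}(\cN)/2}$. This gives the second
bound.
\end{proof}

At any rate above the minimum in \eqref{eq:converse}, the fidelity
$1-\varepsilon$ thus decays exponentially in $n$. This proves the upper bounds
in \eqref{eq:third} and \eqref{eq:half}. For states, the dimension can be
replaced by an entropy.

\begin{corollary}\label{cor:ppt}
Every PPT channel $\cN_{A\to B}$ and every PPT state $\rho_{AB}$ satisfy
\begin{equation}
P^{\leftrightarrow\dagger}(\cN)\leq\tfrac13\log\min\{|A|,|B|\},\qquad
K_D(\rho_{AB})\leq\tfrac13\min\{H(A)_\rho,H(B)_\rho\}.
\end{equation}
\end{corollary}

\begin{proof}
The first inequality is Theorem~\ref{thm:converse} with $\Eppt(\cN)=0$. For the
second, fix $\delta>0$ and project $\rho^{\otimes n}$ onto a typical subspace of
$A^{\otimes n}$ of dimension at most $2^{n(H(A)+\delta)}$. The resulting operator
is PPT, has trace at most one, and differs from $\rho^{\otimes n}$ by $o(1)$ in
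trace norm. Each product Kraus operator of an LOCC protocol maps it to a PPT
operator whose marginal on Alice's side has rank at most $2^{n(H(A)+\delta)}$.
Applying \eqref{eq:test-ppt} to each branch, with the two operators there equal,
gives $1-\varepsilon\leq2^{n(H(A)+\delta)/3}/K+o(1)$. Now let $n\to\infty$ and
$\delta\to0$. The same argument applies to $B$.
\end{proof}

\section{The constants one third and one half cannot be improved}
\label{sec:examples}

In the simplest version of our construction, the environment holds a list of
$q$ random symbols, and the key is a position in that list. Alice's shield
contains the symbol at that position, and Bob's shield contains all of the
others. We first analyze these shields, and then use them to build channels.

\subsection{The shields}

Fix integers $q,\ell\geq2$, and let $A'=\mathbb{C}^\ell$ and
$B'=(\mathbb{C}^\ell)^{\otimes(q-1)}$. For $z\in\mathbb{Z}_\ell^q$, let $z_{-i}$
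be the list $z$ with its $i$th entry deleted. Let $\zeta$ be a primitive
$\ell$th root of unity. For $\theta\in\{0,1\}$ and $i\in[q]=\{1,\dots,q\}$,
define a unitary on $A'B'$ by
\begin{equation}
U_i\ket{z}=\zeta^{\,\theta z_i(z_1+\cdots+z_{i-1})}\,\ket{z_i}_{A'}\ket{z_{-i}}_{B'}.
\label{eq:twist}
\end{equation}
Set $\lambda_0=\ell^{-1}$ and $\lambda_1=\ell^{-1/2}$.

\begin{lemma}\label{lem:shield}
Let $R_{ij}=T_B(U_iU_j^\dagger)$ and $Z_{ij}=(R_{ij}R_{ij}^\dagger)^{1/2}$. Then
$Z_{ii}=I$, and for $i\neq j$,
\begin{equation}
\Tr_{B'}\{Z_{ij}\}=\lambda_\theta\,\ell^{q-1}I_{A'}. \label{eq:shield}
\end{equation}
If $\theta=1$, then every $Z_{ij}$ is diagonal in the standard product basis.
\end{lemma}

\begin{proof}
The case $i=j$ is clear. For $i\neq j$,
\begin{equation}
R_{ij}=\sum_z\zeta^{\theta f(z)}\,\ket{z_i,z_{-j}}\bra{z_j,z_{-i}},\qquad
f(z)=z_i\sum_{k<i}z_k-z_j\sum_{k<j}z_k.
\end{equation}
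Let $y$ be the list of the $q-2$ entries other than $z_i$ and $z_j$. The vectors
$\ket{z_i,z_{-j}}$ depend only on $(z_i,y)$ and form an orthonormal family in
these labels. The same holds for $\ket{z_j,z_{-i}}$ and $(z_j,y)$. With respect
to these two families, $R_{ij}$ is a direct sum over $y$ of the
$\ell\times\ell$ matrices $(\zeta^{\theta f(z)})_{z_i,z_j}$.

If $\theta=0$, each of these is the all-ones matrix. The corresponding block of
$Z_{ij}$, in the family $\ket{z_i,z_{-j}}$, is then also the all-ones matrix.

If $\theta=1$, then for fixed $y$ the function $f$ is $\pm z_iz_j$ plus a
function of $z_i$ plus a function of $z_j$. Each matrix is therefore a Fourier
matrix up to phases on its rows and columns, and so it is $\sqrt\ell$ times a
unitary. The corresponding block of $Z_{ij}$ is $\sqrt\ell$ times the identity,
so $Z_{ij}$ is diagonal.

In both cases, Bob's list $z_{-j}$ contains $z_i$, so tracing out $B'$ removes
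all off-diagonal entries. Summing the diagonal entries over the $\ell^{q-2}$
values of $y$ gives \eqref{eq:shield}.
\end{proof}

\subsection{The channels}

We allow the key to be a word from a code $\cC\subseteq[q]^t$, with one shield
for each letter. The case $t=1$ suffices for \eqref{eq:third} and
\eqref{eq:half}, and longer codes will reduce the output dimension. With
$\operatorname{dist}$ denoting the Hamming distance, define
\begin{equation}
\nu_\theta=\max_{c\in\cC}\sum_{c'\in\cC\setminus\{c\}}
\lambda_\theta^{\operatorname{dist}(c,c')}.
\end{equation}

\begin{proposition}\label{prop:channels}
Let $q,\ell\geq2$, and let $\cC\subseteq[q]^t$ have $K\geq2$ words. There are
channels $\cN_0$ and $\cN_1$, with input dimension $K\ell^t$ and output dimension
$K\ell^{t(q-1)}$, such that
\begin{align}
R_{\max}(\cN_0)&\leq\log(1+\nu_0), & P(\cN_0)&\geq\log K,\\
R_{\max}(\cN_1)&=0, & P(\cN_1)&\geq(1-2\nu_1)\log K-2.
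\end{align}
The last lower bound also holds for the distillable key of the normalized Choi
state of $\cN_1$.
\end{proposition}

\begin{proof}
Now let $A'$ and $B'$ consist of $t$ copies of the shields above, and put
$D=|B'|=\ell^{t(q-1)}$. For $c,c'\in\cC$, define $U_c$, $R_{cc'}$, and $Z_{cc'}$
as tensor products over the letters. Let the key systems have bases labeled by
$\cC$, and set $A=K_AA'$ and $B=K_BB'$. The operator
\begin{equation}
J=\frac1D\sum_{c,c'\in\cC}\ket{cc}\bra{c'c'}\otimes U_cU_{c'}^\dagger
\end{equation}
is positive semi-definite and satisfies $\Tr_B\{J\}=I_A$. It is therefore the
Choi operator of a channel, which we call $\mathcal{M}_\theta$.

Consider the inputs $\ket{c}\bra{c}\otimes I_{A'}/\ell^t$, with $X=c$ uniformly
distributed. Bob obtains $c$ with certainty by measuring $K_B$. A purification
of $J$ is proportional to $\sum_{c,z}\ket{cc}\otimes U_c\ket{z}\otimes\ket{z}_E$,
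so the environment is maximally mixed for every $c$. By \eqref{eq:private-info},
$P(\mathcal{M}_\theta)\geq\log K$.

Since $R_{c'c}=R_{cc'}^\dagger$, we have
\begin{equation}
T_B(J)=\frac1D\sum_{c,c'}\ket{cc'}\bra{c'c}\otimes R_{cc'},\qquad
|T_B(J)|=\frac1D\sum_{c,c'}\ket{cc'}\bra{cc'}\otimes Z_{cc'}.
\label{eq:abs}
\end{equation}
Let $\Delta$ be the sum of the terms with $c\neq c'$ in $|T_B(J)|$. By
Lemma~\ref{lem:shield},
$\Tr_{B'}\{Z_{cc'}\}=D\lambda_\theta^{\operatorname{dist}(c,c')}I_{A'}$. Hence
\begin{equation}
\Tr_B\{\Delta\}\leq\nu_\theta I_A,\qquad
\Tr_B\{|T_B(J)|\}\leq(1+\nu_\theta)I_A. \label{eq:marginal}
\end{equation}

Take $\cN_0=\mathcal{M}_0$. The positive and negative parts of $T_B(J)$ are
feasible in \eqref{eq:rmax}, which gives the stated bound on $R_{\max}(\cN_0)$.

Now take $\theta=1$. On the subspace where the two keys agree, $T_B(J)$ equals
$I/D$. On its complement, $T_B(J)+\Delta$ equals $T_B(J)+|T_B(J)|$. Thus
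$T_B(J)+\Delta\geq0$. By Lemma~\ref{lem:shield}, $\Delta$ is diagonal in the
product basis. By \eqref{eq:marginal}, we can increase its diagonal entries to
get a diagonal operator $\Delta'\geq\Delta$ with $\Tr_B\{\Delta'\}=\nu_1I_A$.
Then $\Delta'/\nu_1$ is the Choi operator of a classical channel $\mathcal{D}$.
Define
\begin{equation}
\cN_1=(1-p)\,\mathcal{M}_1+p\,\mathcal{D},\qquad p=\frac{\nu_1}{1+\nu_1}\leq\nu_1.
\end{equation}
Its Choi operator is $(J+\Delta')/(1+\nu_1)$, which is PPT because
$T_B(\Delta')=\Delta'$.

We use the same inputs as before. Bob now errs with probability at most $p$, so
Fano's inequality gives $I(X;B)\geq(1-p)\log K-1$. The environment of $\cN_1$ can
be taken to be the direct sum of the environments of $\mathcal{M}_1$ and
$\mathcal{D}$. After pinching it with the projectors onto these two summands, its
mutual information with $X$ is at most $p\log K$: the summands have
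probabilities $1-p$ and $p$ for every $c$, and the first one carries no
information. This pinching is an equal mixture of two unitary channels, so it
raises each entropy by an amount between zero and one. Consequently
$I(X;E)\leq p\log K+1$, and \eqref{eq:private-info} gives the bound on
$P(\cN_1)$. Finally, measuring $K_A$ on the normalized Choi state produces the
same state of $XBE$, which proves the last claim.
\end{proof}

\subsection{Choice of parameters}

\begin{theorem}\label{thm:examples}
Let $d\geq2$ and $0<r\leq\log d$.
\begin{enumerate}
\item There is a PPT channel with input dimension at most $d$ and private
capacity at least $\frac13\log d-\frac23\log\log d-4$.
\item There is a channel with input dimension at most $d$, max-Rains information
at most $r$, and private capacity at least $\frac12\log\big(d(2^r-1)\big)-2$.
\end{enumerate}
\end{theorem}

\begin{proof}
We apply Proposition~\ref{prop:channels} with $t=1$ and $\cC=[q]$, so that $K=q$
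and $\nu_\theta=(K-1)\lambda_\theta$. In each part we may assume that the claimed
bound is positive. The choices below then satisfy $K,\ell\geq2$ and
$K\ell\leq d$.

For the first part, put $L=\log d$, $K=\lfloor(d/L^2)^{1/3}\rfloor$, and
$\ell=\lfloor d/K\rfloor$. Then $\ell\geq K^2L^2-1\geq(K-1)^2L^2$, so that
$\nu_1\leq1/L$. Since $\log K\leq L/3$, we get $P(\cN_1)\geq\log K-\frac83$. The
claim follows from $\log K\geq\frac13\log(d/L^2)-1$.

For the second part, put $\eta=2^r-1<d$, $\ell=\lceil\sqrt{d/\eta}\,\rceil$, and
$K=\lfloor d/\ell\rfloor$. Then $\nu_0\leq d/\ell^2\leq\eta$, so that
$R_{\max}(\cN_0)\leq r$. Also $K\geq d/(2\ell)\geq\sqrt{\eta d}/4$.
\end{proof}

This completes the proofs of \eqref{eq:third} and \eqref{eq:half}. The Choi
states of the channels in the first part have $H(A)\leq\log d$, so the constant
$\frac13$ for states in Corollary~\ref{cor:ppt} is optimal as well.

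\begin{remark}
The coefficient of $\Eppt$ in Theorem~\ref{thm:converse} is also optimal. For
the identity channel on $\mathbb{C}^m$, the operator
$J^{\operatorname{id}}+\sum_{i\neq j}\ket{ij}\bra{ij}$ is feasible in
\eqref{eq:eppt} and has marginal $mI$. The tensor product of this channel with
the one in the first part of Theorem~\ref{thm:examples} therefore has
$\Eppt\leq\log m$ and input dimension at most $md$. Its private capacity is at
least $\frac13\log(md)+\frac23\log m-\frac23\log\log d-4$.
\end{remark}

\begin{remark}
The channels in the second part of Theorem~\ref{thm:examples} are far from being
PPT, however small $r$ is. The normalized Choi state of $\cN_0$ is a private
state with logarithmic negativity at most $r$. It passes its privacy test with
certainty. For fixed $r$, Proposition~\ref{prop:main} shows that every PPT state
on the same systems passes that test with probability $O(d^{-1/6})$.
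\end{remark}

An output of polynomial size suffices to come arbitrarily close to one third.

\begin{corollary}\label{cor:poly}
Fix an integer $q\geq2$, and let
$\kappa=\frac12-\log\big(1+(\sqrt2-1)/q\big)$. There is a sequence of PPT
channels with input dimensions $d\to\infty$, output dimensions at most
$d^{q-1}$, and private capacities at least
\begin{equation}
\left(\frac{\kappa}{1+\kappa}-o(1)\right)\log d.
\end{equation}
Here $\kappa/(1+\kappa)=\frac13-O(1/q)$. For $q=2$, the input and output
dimensions are equal and $\kappa/(1+\kappa)>0.185$.
\end{corollary}

\begin{proof}
Take $\ell=2$, a large $t$, and $K=\lfloor2^{\kappa t}/(4t)\rfloor$. For
independent uniform words $c,c'\in[q]^t$, the expectation of
$\lambda_1^{\operatorname{dist}(c,c')}$ is $2^{-\kappa t}$. Draw $2K$ independent
uniform words. For each of them, the sum of $\lambda_1^{\operatorname{dist}}$
over the other words has expectation at most $1/(2t)$, so it is at most $1/t$
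with probability at least one half. Some outcome therefore contains $K$ words
with this property. They are distinct, since a repeated word would contribute
one to the sum. These words form a code with $\nu_1\leq1/t$. As
$\log K\leq t/2$, Proposition~\ref{prop:channels} gives
$P(\cN_1)\geq\log K-3=\kappa t-O(\log t)$. The input dimension is $d=K2^t$, and
the output dimension is $K2^{t(q-1)}\leq d^{q-1}$.
\end{proof}

\section{A PPT extension removes the dimension term for forward communication}
\label{sec:forward}

By the previous section, the factor $d^{1/3}$ cannot be removed from the
privacy-test bound for PPT states. We now show that it disappears for a smaller
cone that still has an SDP description. Let $\hat B$ be a copy of $B$. Following
\cite{DPS04}, we say that $Y_{AB}$ has a PPT symmetric extension if
$Y=\Tr_{\hat B}\{\tau\}$ for some $\tau_{AB\hat B}\geq0$ that is supported on
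$A\otimes\operatorname{Sym}^2(B)$ and satisfies $T_{\hat B}(\tau)\geq0$. Every
separable operator has such an extension. The property is preserved under
tensor products, and under conjugation by $E\otimes F$ when $E$ is arbitrary and
$F$ is an isometry.

\begin{lemma}\label{lem:ext}
Let $A=K_AA'$ and $B=K_BB'$. If $Y_{AB}$ has a PPT symmetric extension, then
$\Tr\{\Pi Y\}\leq\Tr\{Y\}/K$ for every privacy test $\Pi$ with key dimension $K$.
\end{lemma}

\begin{proof}
Write vectors on $A$ and $B$ as $a=\sum_j\ket{j}\otimes a_j$ and
$b=\sum_j\ket{j}\otimes b_j$. Define $L_b:A\to A'B'$ by
$L_ba=\sum_jU_j^\dagger(a_j\otimes b_j)$. This operator depends linearly on $b$,
and
\begin{equation}
\|L_ba\|^2=K\bra{a\otimes b}\Pi\ket{a\otimes b},\qquad
L_bL_b^\dagger=\sum_jU_j^\dagger\big(I_{A'}\otimes\ket{b_j}\bra{b_j}\big)U_j.
\end{equation}
Expanding the first square on the right-hand side verifies the identity
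\begin{equation}
\|b\|^2\big(\|a\|^2\|b\|^2-\|L_ba\|^2\big)
=\big\|(\|b\|^2-L_b^\dagger L_b)a\big\|^2
+\bra{L_ba}\big(\|b\|^2-L_bL_b^\dagger\big)\ket{L_ba}. \label{eq:sos}
\end{equation}
The first term on the right is $\|M_1(a\otimes b\otimes\bar b)\|^2$ for a fixed
linear operator $M_1$. With $w_j=U_jL_ba$, the second term is
\begin{equation}
\sum_j\bra{w_j}\big(\|b_j\|^2-I_{A'}\otimes\ket{b_j}\bra{b_j}\big)\ket{w_j}
=\frac12\sum_j\big\|(I-\mathbb{F})(w_j\otimes b_j)\big\|^2,
\end{equation}
where $\mathbb{F}$ swaps the two copies of $B'$. This is
$\|M_2(a\otimes b\otimes b)\|^2$ for a fixed linear operator $M_2$. Thus
\eqref{eq:sos} says that the operators
\begin{equation}
(I-K\Pi)_{AB}\otimes I_{\hat B}\qquad\text{and}\qquad
T_{\hat B}(M_1^\dagger M_1)+M_2^\dagger M_2
\end{equation}
have the same expectation in every vector $a\otimes b\otimes b$. By
polarization, their compressions to $A\otimes\operatorname{Sym}^2(B)$ agree.
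Taking the trace against the extension $\tau$, we conclude that
\begin{equation}
\Tr\{Y\}-K\Tr\{\Pi Y\}
=\Tr\{M_1^\dagger M_1T_{\hat B}(\tau)\}+\Tr\{M_2^\dagger M_2\tau\}\geq0,
\end{equation}
as claimed.
\end{proof}

Define $\Eext(\cN)$ as in \eqref{eq:eppt}, but with $Y$ required to have a PPT
symmetric extension. This is an SDP with matrices of size $|A||B|^2$, and
$\Eppt\leq\Eext\leq E_{\max}$.

\begin{theorem}\label{thm:forward}
Let $\varepsilon\in[0,1)$. Every $(n,K,\varepsilon)$ protocol over $\cN$ in which
public communication goes only from Alice to Bob satisfies
\begin{equation}
\log K\leq n\Eext(\cN)+\log\frac{1}{1-\varepsilon}.
\end{equation}
\end{theorem}

\begin{proof}
Without feedback, Alice can perform all of her operations first and Bob can
perform his last. Alice then prepares an ensemble of pure states, and Bob
applies a channel that depends on her public message. We dilate Bob's channels
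to isometries and append their environments to his shield. The operator
$\Pi\otimes I$ is again a privacy test, so \eqref{eq:pass} still holds. The final
state is now $\sum_x\omega_x(J^{\cN})$, as in \eqref{eq:branch}, where each $F_x$
is an isometry and $\sum_x\Tr\{E_x^\dagger E_x\}=1$. For an optimal $Y$, each
$\omega_x(Y)$ has a PPT symmetric extension. By Lemma~\ref{lem:ext},
\begin{equation}
1-\varepsilon\leq\sum_x\Tr\{\Pi\,\omega_x(Y)\}
\leq\frac1K\sum_x\Tr\big\{E_x^\dagger E_x\,(\Tr_B\{Y\})^{\otimes n}\big\}
\leq\frac{2^{n\Eext(\cN)}}{K}.
\end{equation}
Taking logarithms gives the result.
\end{proof}

\section{On earlier bounds and examples for private capacities}
\label{sec:discussion}

\subsection{Upper bounds}

Leung, Li, Smith, and Smolin \cite{LLSS14} proved that
$P(\cN)\leq\frac12(\log|A|+Q(\cN))$, where $Q$ is the quantum capacity. With
two-way communication, the squashed entanglement bound of \cite{TGW14} limits
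the key rate to half of the channel's mutual information. The mutual information
is at most $\log|A|$ plus the coherent information, which in turn is at most
$R_{\max}$. This gives the weak converse version of the upper bound in
\eqref{eq:half}. In a study of the memory cost of shields, Sakarya, Winczewski,
Rutkowski, and Horodecki \cite{SWRH20} obtained a related limit of about one
half on the fraction of memory that carries key, for schemes based on private
states and their PPT approximations. Corollary~\ref{cor:ppt} lowers the constant
to one third in the PPT case.

Our comparison of the channel with a dominating completely positive map follows
\cite{CMH17,BW18}. Complex interpolation was used for a secret-key converse in
\cite{CMH17}, there to prove an inequality for R\'enyi divergences.

\subsection{Examples}

The idea of making a private state PPT by adding noise where the keys disagree
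is due to \cite{HHHO05}. For $q=2$ and $t=1$, the unitaries in \eqref{eq:twist}
give two known private bits: the one twisted by a swap \cite{HHHO05}, and the one
twisted by a swap with Fourier phases \cite{HPHH08,BCHW15}. The PPT states of
\cite{HPHH08} with shield dimension $\ell$ have local dimension $2\ell$ and a key
rate of $1-h_2\big(1/(1+\sqrt\ell)\big)$, where $h_2$ is the binary entropy. This
is less than $0.08\log(2\ell)$ for every $\ell$, and tensor powers retain the
same ratio. The new feature of \eqref{eq:twist} is that a single
$\ell$-dimensional shield on Alice's side serves all pairs of key values at once.

The channels of \cite{LLSS14} have $P=\frac12\log|A|$ and $Q\leq1$, also with a
large output. They do not give the lower bound in \eqref{eq:half} for small $r$.
If Bob returns the classical part of their output, then Alice can undo the noise
and obtain $\frac12\log|A|$ ebits. By \cite{BW18}, their max-Rains information is
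at least this large. For our channels $\cN_0$, on the other hand, \cite{BW18}
shows that even the quantum capacity assisted by PPT-preserving operations is at
most $r$.

\subsection{Computable bounds for forward communication}

Singh and Wilde \cite{SW24}, and Singh, Horodecki, Philip, and Wilde
\cite{SHPW25}, derived efficiently computable bounds on forward-assisted private
communication from extendibility. The latter work determines the largest
probability with which a $k$-extendible state passes a privacy test. For $k=2$,
this probability exceeds one half for every $K$. Thus neither two-extendibility
nor the PPT condition alone gives the bound $1/K$, whereas a PPT symmetric
extension does. The link between such extensions and sums of squares, used in
Lemma~\ref{lem:ext}, comes from \cite{DPS04}. An exponential strong converse at
the unassisted private capacity itself was recently proved in \cite{CHT26}. That
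capacity is given by a regularized formula, while the rate in
Theorem~\ref{thm:forward} is a single SDP.

\section{Conclusion}\label{sec:conclusion}

We have found, to leading order in the input dimension, how much secret key is
compatible with a given max-Rains information when the output dimension is
unrestricted. The answer is one third of a bit per input qubit when the
max-Rains information is zero, and one half when it is bounded by any positive
constant. In both cases, the rate is approached without public communication and
cannot be exceeded with it. When public communication is only forward, a PPT
symmetric extension yields an SDP converse of the same form as the max-Rains
bound of \cite{BW18}.

Three questions remain open. For PPT channels with equal input and output
dimensions, we have shown only that the optimal constant lies between $0.185$
and $\frac13$. We do not know whether the $\log\log d$ term in \eqref{eq:third} is
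necessary. Finally, \eqref{eq:half} shows that the constant exceeds $\frac13$
once $r\geq d^{-1/3+\delta}$ for a fixed $\delta>0$, but we have not determined
the transition between the two constants when $r$ tends to zero with $d$.

\end{document}
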